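\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eI}{\varepsilon_{\mathrm{I}}}
\newcommand{\eII}{\varepsilon_{\mathrm{II}}}
\newcommand{\hI}{\eta_{\mathrm{I}}}
\newcommand{\hII}{\eta_{\mathrm{II}}}

\begin{document}
\title{A short proof of second-order achievability for key distillation against collective attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

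\begin{abstract}
Khatri, Kaur, Guha, and Wilde found an achievable second-order key rate for
compound quantum wiretap sources with fixed marginal on separable Hilbert
spaces. The proofs of such rates that we know pass through smooth entropies or
quantum hypothesis testing. We give a proof that uses neither. Reliability
comes from a decoder made of differences of consecutive resolvents, which obeys
a one-line union bound. Secrecy comes from an explicit truncation of the
eavesdropper's states and a variance computation. Beyond elementary operator
theory and probability, only the classical Berry--Esseen theorem is used. For
sources with finite third moments we obtain a bound at every blocklength. Its
remainder is $O(\log n)$ bits if the ratio of third moment to variance is
bounded over the eavesdropper's attacks, and also whenever the sender's
alphabet is finite. The same bound holds for private communication assisted by
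public randomness. We also give a short proof of the entropic one-shot theorems
of Khatri \emph{et al.}, for countable alphabets and with their constants.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

In quantum key distribution (QKD) \cite{BB84}, Alice and Bob learn the
statistics of their own data, but these statistics need not determine what the
eavesdropper Eve holds. A single distillation protocol must therefore be secure
against a whole set $\mathcal{S}$ of attacks. Khatri, Kaur, Guha, and Wilde
\cite{KKGW19} modeled collective attacks by a compound wiretap source whose
Alice--Bob marginal is fixed. Their main result is that $n$ copies of the
source yield key at the rate
\begin{equation}
I(X;B)+\sqrt{\frac{V(X;B)}{n}}\,\Phi^{-1}(\eI)
-\sup_{s\in\mathcal{S}}\left[I(X;E)_s-\sqrt{\frac{V(X;E)_s}{n}}\,
\Phi^{-1}(\eII^2)\right]+O\!\left(\frac{\log n}{n}\right).
\label{eq:source}
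\end{equation}
Here $\eI$ bounds Bob's error probability, $\eII$ is the trace-distance
security parameter, $I$ and $V$ are the Holevo information and its variance,
and $\Phi$ is the standard normal distribution function. The systems $B$ and
$E$ may be infinite dimensional, and $\mathcal{S}$ may be uncountable. The
remainder depends on the variances and on certain third moments, which must be
finite.

The proof in \cite{KKGW19} combines a quantum union bound, a convex-split
lemma, several comparisons between one-shot entropies, and the second-order
theory of quantum hypothesis testing \cite{Li14,TH13}. Later work shortened
this chain and, for a known source, replaced $\eII^2$ by $\eII$
\cite{Che23,SGC24,CG23,Wil26}. The shortest argument we know that covers
separable Hilbert spaces is Wilde's \cite{Wil26}. It reduces reliability and
secrecy to two binary quantum testing problems, each of which must then be
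compared with a sum of independent random variables.

In this paper we go from the code to that sum directly. Let $Z_B$ and $Z_E^s$
be the Nussbaum--Szko{\l}a log-likelihood ratios \cite{NS09} of Bob's and Eve's
ensembles. These are classical random variables with mean $I$ and variance $V$,
and they add over independent copies. For a key with $K$ values, a local random
index with $R$ values, and any $\gamma_B,\gamma_E>0$, we achieve
\begin{align}
\eI&=\Pr[Z_B\leq\log\gamma_B]+2\sqrt{KR/\gamma_B},\label{eq:rel}\\
\eII&=\sup_{s\in\mathcal{S}}\Pr[Z_E^s>\log\gamma_E]+\sqrt{\gamma_E/R}.
\label{eq:sec}
\end{align}
The Berry--Esseen theorem then gives \eqref{eq:source}, in the stronger form
with $\eII$ in place of $\eII^2$. Theorem~\ref{thm:second} states the remainder
for each $s$. It is $O(\log n/n)$ uniformly in $s$ if the ratio of third moment
to variance is bounded over $\mathcal{S}$, or if Alice's alphabet is finite.

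Both \eqref{eq:rel} and \eqref{eq:sec} use the truncated eigenvectors that Li
\cite{Li14} introduced for hypothesis testing. We add two observations. First,
arbitrary positive operators $W_1,\ldots,W_N$ define a decoder through the
differences of the resolvents $(\id+W_1+\cdots+W_m)^{-1}$. Li's vectors can be
inserted into this decoder as they are, with no orthogonalization. Second, if
the same vectors are used to subtract a positive part from Eve's state,
Bessel's inequality bounds the upper triangle of what is left.

Section~\ref{sec:qkd} records the consequence for QKD.
Section~\ref{sec:channel} proves \eqref{eq:rel} and \eqref{eq:sec} for private
communication, and it contains all of the quantum work needed for
\eqref{eq:source}. Section~\ref{sec:key} transfers the bounds to key
distillation, and Section~\ref{sec:second} derives the second-order rate.
Section~\ref{sec:entropic} proves the entropic one-shot theorems of
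\cite{KKGW19}. We compare with earlier proofs in Section~\ref{sec:discussion}
and conclude in Section~\ref{sec:conclusion}. The appendices contain two
estimates of the remainder.

\section{Key rates in quantum key distribution}
\label{sec:qkd}

As in \cite{KKGW19}, suppose that Eve's attack is collective and that parameter
estimation has determined the distribution $p_{XY}$ of Alice's and Bob's data
exactly. Each remaining round is then described by an ensemble
$\{p_{XY}(x,y),\rho_E^{x,y,s}\}$, with the same unknown $s\in\mathcal{S}$ in
all rounds. This is the source of Section~\ref{sec:key} with a classical system
$B=Y$; Remark~\ref{rem:continuous} covers continuous $Y$.

Under either uniformity condition in Theorem~\ref{thm:second}, direct
reconciliation therefore achieves \eqref{eq:source} with $B=Y$, even with
$\eII$ in place of $\eII^2$. Exchanging $X$ and $Y$ throughout gives the rate
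for reverse reconciliation. These are the two QKD formulas in
\cite[Section~I]{KKGW19}.

\section{Private communication over a compound wiretap channel}
\label{sec:channel}

\subsection{One-shot setting}

Hilbert spaces are separable and logarithms have base two. We write
$\Vert\cdot\Vert_1$ and $\Vert\cdot\Vert_2$ for the trace and Hilbert--Schmidt
norms, and we recall that $\Vert AB\Vert_1\leq\Vert A\Vert_2\Vert B\Vert_2$.

A compound wiretap channel with fixed marginal is a family of measurable maps
$x\mapsto\rho_{BE}^{x,s}$ on an alphabet $\mathcal{X}$, indexed by a nonempty
set $\mathcal{S}$, for which $\rho_B^x\coloneqq\Tr_E[\rho_{BE}^{x,s}]$ does not
depend on $s$. All three parties see a public random variable $L$. To send
$k\in\{1,\ldots,K\}$, Alice chooses an input using $k$, $L$, and private
randomness. Bob measures $B$, also using $L$. Neither of them knows $s$.

We use the criteria of \cite{KKGW19}. A code is \emph{$\eI$-reliable} if every
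$k$ is decoded wrongly with probability at most $\eI$. It is
\emph{$\eII$-secret} if for every $s$ there is a state $\sigma_{LE}^s$ such
that Eve's state $\rho_{LE}^{k,s}$ given $k$ satisfies
\begin{equation}
\tfrac12\Vert\rho_{LE}^{k,s}-\sigma_{LE}^s\Vert_1\leq\eII
\quad\text{for all }k.
\label{eq:criterion}
\end{equation}
For $K=1$ both errors can be taken to be zero.

\subsection{Information measures}
\label{sec:measures}

Let $X\sim p_X$, let $\rho^x$ be states, and put $\sigma\coloneqq\E\rho^X$. The
weight of $\rho^X$ on $\ker\sigma$ has mean zero, so it vanishes almost surely.
We discard a null set and work on the support of $\sigma$. Choose spectral
decompositions
\begin{equation}
\rho^x=\sum_i\lambda_i\proj{u_i},\qquad
\sigma=\sum_j\mu_j\proj{v_j},\qquad
\lambda_i>0,\quad\mu_1\geq\mu_2\geq\cdots>0,
\label{eq:spectral}
\end{equation}
suppressing the dependence of $\lambda_i$ and $u_i$ on $x$. Given $X=x$, draw
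$(i,j)$ with probability $\lambda_i|\ip{v_j}{u_i}|^2$, and set
\begin{equation}
Z\coloneqq\log(\lambda_i/\mu_j).
\end{equation}
The Holevo information, its variance, and the third moment are
\begin{equation}
I=\E Z,\qquad V=\E(Z-I)^2,\qquad T=\E|Z-I|^3.
\end{equation}
Written as sums, these are the expressions used on separable spaces in
\cite[Section~V and Appendices~F and~G]{KKGW19}. We write $Z_B$ for the
variable of the ensemble $\rho_B^x$, with moments $I(X;B)$, $V(X;B)$, $T(X;B)$.
Likewise $Z_E^s$ belongs to $\rho_E^{x,s}$ and has moments $I(X;E)_s$,
$V(X;E)_s$, $T(X;E)_s$.

Product eigenbases show that the variable of $n$ independent copies of an
ensemble is a sum of $n$ independent copies of $Z$. Also,
\begin{equation}
\E\,2^{-Z}=\E\sum_{i,j}\mu_j|\ip{v_j}{u_i}|^2\leq1.
\label{eq:negmoment}
\end{equation}

\subsection{Private communication via resolvents and truncation}

\begin{theorem}
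\label{thm:channel}
Fix a compound wiretap channel with fixed marginal, a distribution $p_X$,
integers $K,R\geq1$, and reals $\gamma_B,\gamma_E>0$. There is a code with
public randomness and $K$ messages that is $\eI$-reliable and $\eII$-secret,
with $\eI$ and $\eII$ given by \eqref{eq:rel} and \eqref{eq:sec}.
\end{theorem}

\begin{proof}
The encoder is that of \cite{Wil17,KKGW19}. The public variable $L$ is a
$K\times R$ table of independent samples from $p_X$. To send $k$, Alice
transmits a uniformly random entry of row $k$. Bob tries to find the position
of this entry and outputs its row. We also list the entries as
$X_1,\ldots,X_N$, where $N\coloneqq KR$.

For an ensemble as in \eqref{eq:spectral} and a threshold $\gamma>0$, define
\begin{equation}
\ket{\xi_i}\coloneqq\sum_{j:\,\lambda_i>\gamma\mu_j}\ket{v_j}\ip{v_j}{u_i},
\qquad q_i\coloneqq\ip{\xi_i}{\xi_i}=\ip{u_i}{\xi_i}.
\end{equation}
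The definitions give
\begin{equation}
\sum_i\lambda_iq_i=\Pr[Z>\log\gamma\mid X=x],\qquad
\bra{\xi_i}\sigma\ket{\xi_i}\leq\lambda_i/\gamma.
\label{eq:xi}
\end{equation}

\emph{Reliability.} Take Bob's ensemble and $\gamma=\gamma_B$. For bounded
operators $W_x\geq0$ to be chosen below, put
\begin{equation}
A_0\coloneqq\id,\qquad A_m\coloneqq(\id+W_{X_1}+\cdots+W_{X_m})^{-1},\qquad
\Lambda_m\coloneqq A_{m-1}-A_m.
\end{equation}
Inversion reverses the operator order, so $\Lambda_m\geq0$. The $\Lambda_m$ sum
to $\id-A_N$, and hence form a measurement together with a failure outcome
$A_N$. Since $1-(1+t)^{-1}\leq t$ for $t\geq0$,
\begin{equation}
\id-\Lambda_m=A_m+(\id-A_{m-1})\leq(\id+W_{X_m})^{-1}+\sum_{l<m}W_{X_l}.
\label{eq:union}
\end{equation}
The entries of the table are independent. Whichever position was sent, Bob's
error probability is thus at most
\begin{equation}
\E\Tr[\rho^X(\id+W_X)^{-1}]+(N-1)\,\E\Tr[\sigma W_X].
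\label{eq:error}
\end{equation}

Let $\theta\coloneqq\sqrt{N/\gamma}$ and
$W_x\coloneqq\theta^{-1}\sum_{i:\lambda_i>\tau}\proj{\xi_i}$. The cutoff
$\tau>0$ only serves to make the sum finite. By dominated convergence we can
choose it so that $\E\sum_{i:\lambda_i\leq\tau}\lambda_i\leq\theta/N$. If
$\lambda_i>\tau$, then $W_x\geq\theta^{-1}\proj{\xi_i}$, and so
\begin{equation}
\bra{u_i}(\id+W_x)^{-1}\ket{u_i}
\leq\bra{u_i}\left(\id-\frac{\proj{\xi_i}}{q_i+\theta}\right)\ket{u_i}
=1-\frac{q_i^2}{q_i+\theta}\leq1-q_i+\theta.
\label{eq:rankone}
\end{equation}
For the other $i$, the left side is at most one. By \eqref{eq:xi}, the first
term of \eqref{eq:error} is at most $\Pr[Z\leq\log\gamma]+\theta+\theta/N$, and
the second is at most $(N-1)/(\theta\gamma)=\theta-\theta/N$. This proves
\eqref{eq:rel}.

\emph{Secrecy.} Fix $s$ and $k$, and take Eve's ensemble and $\gamma=\gamma_E$.
A bar will denote the average over the $R$ entries of row $k$. Given $L$, Eve's
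quantum state is $\overline{\rho}$. Hence, for any state $\omega$ of $E$,
\begin{equation}
\Vert\rho_{LE}^{k,s}-p_X^{\otimes N}\otimes\omega\Vert_1
=\E\Vert\overline{\rho}-\omega\Vert_1.
\label{eq:eve}
\end{equation}
For Hilbert--Schmidt operators $Y_x$ with $\E\Vert Y_X\Vert_2^2<\infty$,
variances add over the row, so
\begin{equation}
\E\bigl\Vert\sqrt{\omega}\,(\overline{Y}-\E Y_X)\bigr\Vert_1
\leq\E\Vert\overline{Y}-\E Y_X\Vert_2
\leq\sqrt{\E\Vert Y_X\Vert_2^2/R}.
\label{eq:variance}
\end{equation}

Let $\Delta_x\coloneqq\sum_i\lambda_i\proj{\xi_i}\geq0$, and let $G_{jj'}$ be
the matrix of the Hermitian operator $\rho^x-\Delta_x$ in the basis $\{v_j\}$.
For $j'\geq j$, the condition $\lambda_i>\gamma\mu_j$ implies
$\lambda_i>\gamma\mu_{j'}$. Therefore
\begin{equation}
G_{jj'}=\sum_{i:\,\lambda_i\leq\gamma\mu_j}
\lambda_i\ip{v_j}{u_i}\ip{u_i}{v_{j'}}\qquad(j'\geq j).
\label{eq:triangle}
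\end{equation}
The range of this sum does not depend on $j'$, so Bessel's inequality gives
\begin{equation}
\sum_{j'\geq j}|G_{jj'}|^2
\leq\sum_{i:\,\lambda_i\leq\gamma\mu_j}\lambda_i^2|\ip{v_j}{u_i}|^2
\leq\gamma\mu_j\bra{v_j}\rho^x\ket{v_j}.
\label{eq:bessel}
\end{equation}
Form $Y_x$ from the upper triangle of $G$ by halving the diagonal and dividing
row $j$ by $\sqrt{\mu_j}$. Then
\begin{equation}
\rho^x=\Delta_x+\sqrt{\sigma}\,Y_x+Y_x^\dagger\sqrt{\sigma},\qquad
\Vert Y_x\Vert_2^2\leq\gamma.
\label{eq:split}
\end{equation}
Average \eqref{eq:split} over the row and subtract its expectation. The
triangle inequality and \eqref{eq:variance} with $\omega=\sigma$ give
\begin{equation}
\tfrac12\E\Vert\overline{\rho}-\sigma\Vert_1
\leq\E\Tr[\Delta_X]+\sqrt{\gamma/R}
=\Pr[Z>\log\gamma]+\sqrt{\gamma/R}.
\end{equation}
By \eqref{eq:eve}, this proves \eqref{eq:sec}, since the code does not depend
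on $s$.
\end{proof}

\begin{remark}
\label{rem:continuous}
Continuous alphabets need no approximation. Every matrix element of $W_x$,
$\Delta_x$, and $Y_x$ has the form $\bra{v_j}f(\rho^x)\ket{v_{j'}}$ for a
bounded Borel function $f$ on $[0,1]$. These operators, and the conditional law
of $Z$, are therefore measurable in $x$ for any choice of eigenvectors.

Bob may also hold a continuous classical variable $Y$, provided that $p_{XY}$
has a density $g$ with respect to $p_X\times p_Y$. Then $Z_B=\log g(X,Y)$, and
he outputs the first $m$ with $g(X_m,Y)>\gamma_B$. A wrong entry passes with
probability at most $1/\gamma_B$ by Markov's inequality. His error probability
is at most $\Pr[Z_B\leq\log\gamma_B]+\min\{1,N/\gamma_B\}$, so \eqref{eq:rel}
still holds.
\end{remark}

\section{Secret key distillation from a compound wiretap source}
\label{sec:key}

\subsection{One-shot setting}

Alice now receives $X\sim p_X$, and given $X=x$, Bob and Eve hold
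$\rho_{BE}^{x,s}$. Neither $p_X$ nor $\rho_B^x$ depends on $s$. From $X$ and
private randomness, Alice produces an exactly uniform key $k\in\{1,\ldots,K\}$
and a public message $L$, whose length is unrestricted. Bob estimates $k$ from
$L$ and $B$. Reliability and secrecy are defined as before, for every key
value.

\subsection{Secret key distillation via a published table}

\begin{theorem}
\label{thm:key}
Fix a compound wiretap source with fixed marginal, integers $K,R\geq1$, and
reals $\gamma_B,\gamma_E>0$. A key with $K$ values can be distilled with $\eI$
and $\eII$ given by \eqref{eq:rel} and \eqref{eq:sec}.
\end{theorem}

\begin{proof}
We use the reduction of \cite{KKGW19}. Alice draws $(k,r)$ uniformly and
independently of $X$. She puts $X$ at position $(k,r)$ of a $K\times R$ table,
fills the other positions with fresh samples from $p_X$, and publishes the
table. Given $(k,r)$, the entries are independent with law $p_X$, and the state
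of $BE$ is the channel output for the entry at $(k,r)$. This is the situation
analyzed in Theorem~\ref{thm:channel}.
\end{proof}

\section{Second-order asymptotics}
\label{sec:second}

For a random variable $Z$ with variance $V$ and third absolute central moment
$T<\infty$, put
\begin{equation}
\kappa_n(Z)\coloneqq\min\{T/V,\sqrt{nV}\},
\end{equation}
with the convention $T/V=0$ when $V=0$.

\begin{theorem}
\label{thm:second}
For $\eI,\eII\in(0,1)$ there is a constant $c$, depending only on $\eI$ and
$\eII$, with the following property. Take a compound wiretap source with fixed
marginal for which $Z_B$ and every $Z_E^s$ have finite third absolute moments.
For every $n\geq1$, an $\eI$-reliable and $\eII$-secret key with $K$ values can
be distilled from $n$ copies, where
\begin{multline}
\log K\geq nI(X;B)+\sqrt{nV(X;B)}\,\Phi^{-1}(\eI)-c\,\kappa_n(Z_B)\\
-\sup_{s\in\mathcal{S}}\Bigl[nI(X;E)_s-\sqrt{nV(X;E)_s}\,\Phi^{-1}(\eII)
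+c\,\kappa_n(Z_E^s)\Bigr]-2\log n-c.
\label{eq:second}
\end{multline}
The same bound holds for private communication with public randomness over $n$
uses of a compound wiretap channel with fixed marginal, for every $p_X$ that
satisfies the moment assumption.

The terms $\kappa_n$ are $O(\log n)$, uniformly in $s$, if either
\begin{enumerate}
\item[(a)] $\sup_sT(X;E)_s/V(X;E)_s<\infty$, or
\item[(b)] $\mathcal{X}$ is finite, in which case the moment assumption is
automatic.
\end{enumerate}
\end{theorem}

Because $\Phi^{-1}(\eII)\geq\Phi^{-1}(\eII^2)$, this implies \eqref{eq:source}.
For each $s$, the remainder depends only on the error parameters and on $V$ and
$T$, as it does in \cite{KKGW19}. Uniformity over $\mathcal{S}$ is left
implicit there. Conditions (a) and (b) are two ways to ensure it, and
\eqref{eq:second} needs neither.

\medskip
\begin{proof}
Write $Z_{B,n}$ and $Z_{E,n}^s$ for the sums of $n$ independent copies of $Z_B$
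and $Z_E^s$. Let $c_0$ be the larger of the constants for $\eI$ and $\eII$ in
Lemma~\ref{lem:BE}, which restates the Berry--Esseen theorem for quantiles. Set
\begin{align}
a&\coloneqq nI(X;B)+\sqrt{nV(X;B)}\,\Phi^{-1}(\eI)-c_0\kappa_n(Z_B),\\
b&\coloneqq\sup_s\Bigl[nI(X;E)_s-\sqrt{nV(X;E)_s}\,\Phi^{-1}(\eII)
+c_0\kappa_n(Z_E^s)\Bigr].
\end{align}
We may assume that $b<\infty$. The lemma, applied to $Z_B$ and to $-Z_E^s$,
gives
\begin{equation}
\Pr[Z_{B,n}<a]\leq\eI-\frac{\eI}{2\sqrt n},\qquad
\Pr[Z_{E,n}^s>b]\leq\eII-\frac{\eII}{2\sqrt n}\quad\text{for all }s.
\end{equation}
Apply Theorem~\ref{thm:key} or Theorem~\ref{thm:channel} to the $n$ copies,
with $\gamma_B=2^{a-1}$ and $\gamma_E=2^b$. Both error requirements are met if
\begin{equation}
R=\lceil4n2^b/\eII^2\rceil,\qquad KR\leq\eI^22^a/(32n).
\end{equation}
It remains to round. By \eqref{eq:negmoment} and Markov's inequality,
$1-\eII\leq\Pr[Z_{E,n}^s\leq b]\leq2^b$. Hence $R\leq c_1n2^b$ with
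$c_1\coloneqq4/\eII^2+1/(1-\eII)$. Put
$y\coloneqq\eI^22^{a-b}/(32c_1n^2)$. Then
$K=\max\{1,\lfloor y\rfloor\}\geq y/2$ is achievable, which gives
\eqref{eq:second}.

Under (a), the terms $\kappa_n$ are bounded. Case (b) is
Lemma~\ref{lem:finite}.
\end{proof}

\section{Entropic one-shot bounds}
\label{sec:entropic}

In \cite[Sections~III\,C and~IV\,B]{KKGW19}, the rate \eqref{eq:source} rests
on two one-shot theorems. We have not needed them, but they also have a short
proof. Let $\mathcal{X}$ be countable and let
$\rho_{XBE}^s\coloneqq\sum_xp_X(x)\proj{x}\otimes\rho_{BE}^{x,s}$. Define
\begin{align}
I_H^\varepsilon(X;B)&\coloneqq-\log\inf\bigl\{\Tr[\Theta(\rho_X\otimes\rho_B)]:
0\leq\Theta\leq\id,\ \Tr[\Theta\rho_{XB}]\geq1-\varepsilon\bigr\},\\
\widetilde{I}_{\max}^\varepsilon(E;X)_s&\coloneqq\log\inf\bigl\{\nu:
\widetilde{\rho}_{XE}\leq\nu\,\rho_X\otimes\widetilde{\rho}_E
\text{ for a state }\widetilde{\rho}_{XE}\text{ with }
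P(\widetilde{\rho}_{XE},\rho_{XE}^s)\leq\varepsilon\bigr\}.
\end{align}
Here $P(\rho,\sigma)\coloneqq(1-\Vert\sqrt\rho\sqrt\sigma\Vert_1^2)^{1/2}$. The
only property of $P$ that we use is
$\frac12\Vert\rho-\sigma\Vert_1\leq P(\rho,\sigma)$ \cite{FvdG99}.

\begin{theorem}
\label{thm:entropic}
Let $0<\hI<\eI<1$ and $0<\hII<\eII<1$. From a compound wiretap source with
fixed marginal and countable alphabet, one can distill an $\eI$-reliable and
$\eII$-secret key of at least
\begin{equation}
\ell\coloneqq I_H^{\eI-\hI}(X;B)
-\sup_{s\in\mathcal{S}}\widetilde{I}_{\max}^{\eII-\hII}(E;X)_s
-\log\frac{4\eI}{\hI^2}-2\log\frac{1}{2\hII}
\end{equation}
bits. With public randomness, $\sup_{p_X}\ell$ private bits can be sent over
the corresponding channel with the same errors. (We read $\ell$ as $-\infty$ if
the supremum over $s$ is infinite, and a value $+\infty$ as any finite number.)
\end{theorem}

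\begin{proof}
We keep the table, so that both tasks have the same analysis. Put
\begin{equation}
\beta\coloneqq2^{-I_H^{\eI-\hI}(X;B)},\qquad
J\coloneqq\sup_s\widetilde{I}_{\max}^{\eII-\hII}(E;X)_s,\qquad
w\coloneqq\frac{2^J}{4\hII^2},\qquad R\coloneqq\lfloor w\rfloor+1.
\end{equation}
We may assume that $J<\infty$. Taking traces shows that $J\geq0$, so $w>1/4$.

\emph{Secrecy.} For a state $\omega$, we have
\begin{equation}
0\leq G\leq\nu\omega\quad\Longrightarrow\quad
G=\sqrt\omega\,Y\ \text{ with }\ \Vert Y\Vert_2^2\leq\nu\Tr[G].
\label{eq:factor}
\end{equation}
Indeed, $\sqrt{\nu\omega}\,\psi\mapsto\sqrt G\,\psi$ extends to a contraction
$C$, and $Y=\sqrt\nu\,C^\dagger\sqrt G$ works.

Fix $s$. Since $\nu\coloneqq4\hII^2R>2^J$, some state $\widetilde{\rho}_{XE}$
is feasible with this $\nu$. Let $\omega\coloneqq\widetilde{\rho}_E$, and write
the diagonal blocks of $\widetilde{\rho}_{XE}$ as $p_X(x)G_x$, where
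$0\leq G_x\leq\nu\omega$. Then $\E G_X=\omega$. Dephasing $X$ does not increase
trace distance, so $\frac12\E\Vert\rho_E^{X,s}-G_X\Vert_1\leq\eII-\hII$. By
\eqref{eq:factor} and \eqref{eq:variance},
\begin{equation}
\tfrac12\E\Vert\overline{\rho}-\omega\Vert_1
\leq\eII-\hII+\tfrac12\E\Vert\overline{G}-\E G_X\Vert_1
\leq\eII-\hII+\tfrac12\sqrt{\nu/R}=\eII.
\end{equation}
Together with \eqref{eq:eve}, this is \eqref{eq:criterion}.

\emph{Reliability.} To obtain the stated constant we use a least-squares
decoder. Let $\rho_m\coloneqq\rho_B^{X_m}$, $S\coloneqq\sum_m\rho_m$, and
\begin{equation}
\Lambda_m\coloneqq2\int_0^\infty e^{-tS}\rho_me^{-tS}\,dt.
\label{eq:lsq}
\end{equation}
The integrals up to time $t$ are positive, increase with $t$, and sum to
$\id-e^{-2tS}$. They therefore converge strongly, and
$\sum_m\Lambda_m\leq\id$. Since $\rho_m\leq S$, evaluating \eqref{eq:lsq} in an
eigenbasis of $S$ gives $S\Lambda_m+\Lambda_mS=2\rho_m$. For any
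$0\leq Q\leq\id$, it follows that
\begin{equation}
0\leq\Tr[S(\Lambda_m-Q)^2]=\Tr[\rho_m\Lambda_m]-2\Tr[\rho_mQ]+\Tr[SQ^2].
\label{eq:square}
\end{equation}
As $Q^2\leq Q$, we get
$\Tr[\rho_m\Lambda_m]\geq\Tr[\rho_mQ]-\sum_{l\neq m}\Tr[\rho_lQ]$. Take
$Q=\bra{X_m}\Theta\ket{X_m}$, with $\Theta$ feasible for $I_H^{\eI-\hI}$.
Average over the table and optimize over $\Theta$, on which the decoder does
not depend. At every position, the error probability is at most
\begin{equation}
\eI-\hI+(KR-1)\beta.
\label{eq:packing}
\end{equation}

If $\beta=0$, every $K$ works, and if $\ell\leq0$, we take $K=1$. Otherwise let
$y\coloneqq2^\ell>1$ and $K\coloneqq\lceil y\rceil$. If $w\geq1$, then
$KR\leq(2y)(2w)$. If $w<1$, then $R=1$ and $KR-1<y<4yw$. In both cases
$(KR-1)\beta\leq4yw\beta=\hI^2/\eI<\hI$, as required.

Finally, $\lceil2^\ell\rceil$ is integer valued and left continuous in $\ell$.
If $\sup_{p_X}\ell$ is finite, some $p_X$ therefore gives as many messages as
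the supremum does.
\end{proof}

\section{Discussion of earlier proofs}
\label{sec:discussion}

The table protocol is that of \cite{Wil17,KKGW19}, which builds on
position-based coding \cite{AJW19} and convex splitting \cite{ADJ17}. For
reliability, \cite{KKGW19} invokes the quantum union bound of \cite{OMW19} and
the direct half of the second-order testing theorem. For secrecy, it proves a
smooth convex-split lemma, converts one smooth max-information into another,
establishes a duality by weak$^*$ compactness, and compares the smooth
max-relative entropy with hypothesis testing. It then invokes the converse half
of the testing theorem. The proof of Theorem~\ref{thm:second} uses none of
these results.

Cheng \cite{Che23} simplified decoding by analyzing the pretty-good measurement
with a trace inequality, in place of the Hayashi--Nagaoka inequality
\cite{HN03}. That route needs both the trace inequality and a good binary test,
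such as the one Li \cite{Li14} builds by orthogonalizing the vectors $\xi_i$.
Here \eqref{eq:union} and \eqref{eq:rankone} replace those two ingredients, and
each follows from the fact that inversion reverses order. The decoder of Beigi
and Tomamichel \cite{BT23} also involves resolvents, through the derivative of
the operator logarithm. We know of no earlier use of the telescoping decoder.

For secrecy, the plan of discarding a tail and bounding the variance of the
rest is classical \cite{Hay06}, and \eqref{eq:variance} is the weighted
two-norm estimate familiar from privacy amplification \cite{Ren05}. Shen, Gao,
and Cheng \cite{SGC24} carried out this plan for quantum states and obtained
the unsquared error parameter. Their decomposition is the closest precursor of
\eqref{eq:split}. It relies on pinching, which costs a factor that depends on
the number of distinct eigenvalues, as does the convex-split bound of Cheng and
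Gao \cite{CG23}. Regula and Tomamichel \cite{RT26} showed the value of removing
a positive operator while letting the remainder be merely Hermitian; see
\cite{SGG26} for convex splitting. They work in finite dimensions, obtain the
remainder from an optimization, and reach second order through hypothesis
testing. Equations \eqref{eq:triangle}--\eqref{eq:split} write down such a
remainder in any dimension, and the discarded weight is exactly a tail
probability of $Z$.

Wilde \cite{Wil26} removed the dimension dependence in another way. He extracts
a single-pair observable from Eve's optimal measurement, bounds its second
moment, and converts it into binary tests. A converse bound for these tests is
then needed. The decomposition \eqref{eq:split} replaces both that reduction
and the converse. His second-order theorem concerns a known source or channel
with a finite alphabet. His work gives more than ours in three respects: its
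convex-split bound is fully quantum, its logarithmic loss is $\log n$ where
ours is $2\log n$, and it reduces the public message to $O(n)$ bits.

The bounds in Section~\ref{sec:entropic} are not new. The secrecy half is the
usual collision estimate, and \eqref{eq:packing} is Cheng's bound \cite{Che23},
obtained here by expanding the single square \eqref{eq:square}. The equation
$S\Lambda+\Lambda S=2\rho$ is that of Personick's least-squares estimator
\cite{Per71}. The positivity of the integral \eqref{eq:lsq} is also used by Lee
and Lami \cite{LL26} in their work on hypothesis testing.

\section{Conclusion}
\label{sec:conclusion}

We have derived the second-order key rate of \cite{KKGW19} from an operator
union bound, a decomposition of Eve's states, and the Berry--Esseen theorem.
The argument is the same in finite and infinite dimensions and for discrete and
continuous inputs. Like \cite{KKGW19}, it concerns achievability only and takes
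the outcome of parameter estimation as exact. It would be interesting to know
whether a smoother truncation reduces the logarithmic loss without lengthening
the proof.

\appendix

\section{A quantile form of the Berry--Esseen theorem}

Let $Z_1,\ldots,Z_n$ be independent copies of $Z$, with mean $I$, variance $V$,
and third absolute central moment $T<\infty$. If $V>0$, put
$U\coloneqq(\sum_mZ_m-nI)/\sqrt{nV}$ and $h\coloneqq T/(V^{3/2}\sqrt n)$. The
Berry--Esseen theorem, with the constant from \cite{She11} rounded up, states
that $|\Pr[U\leq t]-\Phi(t)|\leq h/2$ for all real $t$.

\begin{lemma}
\label{lem:BE}
For each $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\varepsilon$,
such that for all such $Z$ and all $n\geq1$,
\begin{equation}
\Pr\Bigl[\sum_mZ_m<nI+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-c\,\kappa_n(Z)\Bigr]
\leq\varepsilon-\frac{\varepsilon}{2\sqrt n}.
\end{equation}
\end{lemma}

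\begin{proof}
If $V=0$, the probability is zero. Otherwise the event is
$U<z-c\min\{h,1\}$, where $z\coloneqq\Phi^{-1}(\varepsilon)$. Choose $c$ to be
at least the Lipschitz constant of $\Phi^{-1}$ on
$[\varepsilon/2,\varepsilon]$, and so that
$c\varepsilon/2\geq z+\sqrt{2/\varepsilon}$.

If $h\leq\varepsilon/2$, then $z-ch\leq\Phi^{-1}(\varepsilon-h)$, so the
probability is at most $\varepsilon-h/2$. This suffices because
$T\geq V^{3/2}$, which gives $h\geq1/\sqrt n$. If $h>\varepsilon/2$, the event
implies $U<-\sqrt{2/\varepsilon}$, and Chebyshev's inequality bounds its
probability by $\varepsilon/2$.
\end{proof}

\section{Uniform remainder for finite alphabets}

This appendix is needed only for case (b) of Theorem~\ref{thm:second}.

\begin{lemma}
\label{lem:finite}
For every ensemble over a finite alphabet $\mathcal{X}$, all moments of $Z$ are
finite and $\kappa_n(Z)\leq2\log n+c'$ for all $n\geq1$, where $c'$ depends
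only on $|\mathcal{X}|$.
\end{lemma}

\begin{proof}
If $p_X(x)>0$, then $\rho^x\leq\sigma/p_X(x)$. By \eqref{eq:factor},
$\rho^x=\sqrt\sigma\,Y$ with $\Vert Y\Vert_2^2\leq1/p_X(x)$. Thus
\begin{equation}
\E[2^Z\mid X=x]=\sum_{i,j}\frac{\lambda_i^2}{\mu_j}|\ip{v_j}{u_i}|^2
=\sum_{i,j}|\bra{v_j}Y\ket{u_i}|^2\leq\frac{1}{p_X(x)}.
\end{equation}
With \eqref{eq:negmoment}, this gives $\E\,2^{|Z|}\leq|\mathcal{X}|+1$. (The
same bound holds for a continuous classical output, since
$g(x,\cdot)\leq1/p_X(x)$ and $\E[1/g]\leq1$.) By Jensen's inequality,
$\E\,2^{|Z-I|}\leq M\coloneqq(|\mathcal{X}|+1)^2$.

Let $t\coloneqq5+2\log n$. The function $u^32^{-u}$ decreases for $u\geq5$, so
splitting at $|Z-I|=t$ gives $T\leq tV+Mt^32^{-t}$. If $V\leq1/n$, then
$\kappa_n(Z)\leq1$. Otherwise
$\kappa_n(Z)\leq T/V\leq t+Mt^3/(32n)$, and $t^3/n$ is bounded.
\end{proof}

\end{document}
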